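# ON THE EXACTNESS OF A NEWTON-TYPE STEP IN REAL HILBERT SPACES: THE DIMENSIONS ONE, TWO, THREE AND INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a regular zero of a $C^3$ operator $F$ on a real Hilbert space. We ask whether every $x$ near $x^*$ has a point $z$ near $x^*$, possibly off the segment $[x,x^*]$, such that $x-F'(z)^{-1}F(x)=x^*$. We show that this can hold stably under perturbations of $F$ if and only if the dimension is $1$, $2$, $3$ or infinite. In finite dimension $n\ge2$, the operators concerned are characterized by a sign condition on $F''(x^*)$ and $F'''(x^*)$. For $4\le n<\infty$ and almost all values of these derivatives, the worst-case error left by the best nearby $z$ has exact order three, whereas the average of two derivatives gives an exact step. Examples are included.

**AMS Subject Classification.** 65H10, 65J15, 26B05, 55R25.

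**Key Words.** Newton-type method, midpoint method, mean value equality, gamma-type condition, fold, Stiefel–Whitney class.

## 1. Introduction

Our subject is the approximation of a solution $x^*$ of the equation

$$F(x)=0. \tag{1.1}$$

Here $F$ is a $C^3$ operator from an open convex subset $D$ of a real Banach space $X\neq\{0\}$ into a real Banach space $Y$. The zero $x^*$ is regular, that is, $F'(x^*)^{-1}\in L(Y,X)$.

Argyros and Hilout [2] studied, under a gamma-type condition, the method of King [10] and Werner [16]:

$$x_{m+1}=x_m-F'(z_m)^{-1}F(x_m),\quad y_{m+1}=x_{m+1}-F'(z_m)^{-1}F(x_{m+1}),\quad z_m=\frac{x_m+y_m}{2}. \tag{1.2}$$

They derive it from the identity

$$F(x)=\int_0^1F'(x^*+\theta(x-x^*))\,d\theta\;(x-x^*). \tag{1.3}$$

Replacing the integral by the derivative at one node $z$ gives the step

$$N(x,z)=x-F'(z)^{-1}F(x). \tag{1.4}$$

The node $z=x$ gives Newton's method. The node $z=(x+x^*)/2$ leaves an error $O(\|x-x^*\|^3)$, and (1.2) is a computable imitation of it.

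We ask whether a better node exists. *Is there a node for which (1.4) makes no error at all?* This is the case $y=x^*$ of the mean value equality

$$F(x)-F(y)=F'(z)(x-y). \tag{1.5}$$

For $X=\mathbb R$, Lagrange's theorem provides such a node, and the midpoint serves for all $x,y$ only if $F$ has degree at most two (see [4]). For vector-valued maps, (1.5) usually fails on the segment $[x,y]$. Matkowski [11] characterized the curves for which it holds. McLeod [12] restored equality in $\mathbb R^n$ by a convex combination of $n$ derivatives.

If $z$ may leave the segment, however, (1.5) has as many unknowns as equations. Robertson [14] and Samuelsson [15] showed that it then holds locally for analytic functions of one complex variable. These are the closest results that we know, and we know of no corresponding study in higher real dimensions.

We call $F$ *stably exact* if exact nodes exist locally for $F$ and for its small perturbations (Definition 2.1). We prove the following.

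- A real Hilbert space carries a stably exact operator if and only if its dimension is $1$, $2$, $3$ or infinite (Theorem 2.7).
- In $\mathbb R^n$, $n\ge2$, stable exactness is equivalent to an explicit sign condition at $x^*$ (Theorem 2.4).
- In $\mathbb R^n$, $n\ge4$, for almost all $F''(x^*)$ and $F'''(x^*)$, no node near $x^*$ improves the worst-case error of the midpoint by more than a constant factor (Corollary 2.8).
- In every $\mathbb R^n$, for almost all $F''(x^*)$ and $F'''(x^*)$, two nodes with equal weights suffice locally in place of McLeod's $n$, if they may leave the segment (Theorem 2.9).

Dimension three is unexpected. Solving (1.5) by the inverse function theorem requires $F''(x^*)$ to be the product of a commutative division algebra, and Hopf [7] proved that this forces $n\le2$. In dimension three the linearized problem is always singular in some direction, and yet (1.5) can be stably solvable.

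Our tools are Whitney's reduction of a fold [17], Graves's iteration for surjective derivatives [6], and the anticommuting operators of Jordan and Wigner [9]. The topological argument belongs to the line of work on families of symmetric matrices in [1], [5]. Orienting a kernel by a cubic term is a device from the theory of birth–death singularities (see [8]).

## 2. Local exactness analysis of the Newton-type step (1.4)

We write $U(x^*,r)$ for the open ball, and attach to $F$ the *pair*

$$B=F'(x^*)^{-1}F''(x^*),\qquad T=F'(x^*)^{-1}F'''(x^*).$$

Let $\mathcal P$ be the normed space of all pairs of a bounded symmetric bilinear map and a bounded symmetric trilinear map on $X$, with values in $X$. Every element of $\mathcal P$ is the pair of a cubic polynomial operator.

**Definition 2.1.** *A point $z$ is an exact node for $x$ if $F'(z)$ is invertible and $N(x,z)=x^*$.*

*(i) $F$ is exact if, for every $r>0$, all $x$ sufficiently close to $x^*$ have an exact node in $U(x^*,r)$.*

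*(ii) $F$ is stably exact if every $C^3$ operator whose pair at a regular zero is sufficiently close to $(B,T)$ is exact at that zero.*

Composing $F$ on the left with an isomorphism changes neither (1.4) nor (1.5). In all proofs we therefore take $Y=X$, $x^*=0$ and $F'(0)=I$. For $x\ne y$ we set

$$c=\frac{x+y}2,\qquad t=\|x-y\|,\qquad h=\frac{x-y}{t},\qquad M=\frac{F(x)-F(y)}{t}.$$

Then (1.5) reads $F'(z)h=M$. As $x,y\to0$, Taylor's formula gives

$$M=\int_{-1/2}^{1/2}F'(c+\theta th)h\,d\theta=F'(c)h+\frac{t^2}{24}\,T(h,h,h)+o(t^2). \tag{2.1}$$

For $y=0$ we also have

$$N(x,z)=t\,F'(z)^{-1}\big(F'(z)h-M\big). \tag{2.2}$$

We first treat $X=\mathbb R^n$, with the Euclidean norm.

**Definition 2.2.** *Unit vectors $(h,k,\lambda)$ form a singular triple if $B(h,k)=0$ and $\langle\lambda,B(h,\cdot)\rangle=0$. For such a triple put*

$$a=\langle\lambda,T(h,k,k)\rangle,\qquad b=\langle\lambda,T(h,h,h)\rangle .$$

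*Let $\mathcal E_n$ be the set of pairs such that $ab>0$ for every singular triple. Let $\mathcal I_n$ be the set of pairs having a singular triple with*

$$ab<0,\qquad \operatorname{rank}B(h,\cdot)=n-1,\qquad \langle\lambda,B(k,\cdot)\rangle\ne0. \tag{2.3}$$

**Lemma 2.3.** *Let $n\ge2$, and set $\Delta(h)=\det B(h,\cdot)$.*

*(a) If $(B,T)\in\mathcal E_n$, then $\operatorname{rank}B(h,\cdot)\ge n-1$ for all $h\neq0$.*

*(b) Under (2.3), $\Delta$ has a simple zero at $h$ along some great circle.*

*(c) The sets $\mathcal E_n$ and $\mathcal I_n$ are open, the closure of $\mathcal I_n$ is $\mathcal P\setminus\mathcal E_n$, and $\mathcal E_n\cup\mathcal I_n$ has full Lebesgue measure.*

**Proof.** (a) Otherwise some unit vector $\lambda$ is orthogonal both to the range of $B(h,\cdot)$ and to $T(h,h,h)$. This gives a singular triple with $b=0$.

(b) The adjugate of $B(h,\cdot)$ is $\kappa\,k\lambda^{\mathsf T}$ with $\kappa\ne0$. Hence $\Delta'(h)v=\kappa\langle\lambda,B(v,k)\rangle$. This linear form is nonzero, and it vanishes at $v=h$. It is therefore nonzero on $h^\perp$.

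(c) The set $\mathcal E_n$ is open because the unit sphere is compact. By (b), a zero of $\Delta$ satisfying (2.3) persists, close to $h$, under small changes of the pair. The rank there is still $n-1$, and the kernel and cokernel move only slightly. Thus $\mathcal I_n$ is open. It is clearly disjoint from $\mathcal E_n$.

Now let $(h,k,\lambda)$ be a singular triple with $ab\le0$. We reach (2.3) by arbitrarily small changes. Any linear map $L$ can be added to $B(h,\cdot)$, by adding to $B(u,v)$ the symmetric expression

$$\langle h,u\rangle Lv+\langle h,v\rangle Lu-\langle h,u\rangle\langle h,v\rangle Lh .$$

If $k=\pm h$, then $ab=b^2$, so $b=0$. In that case take a unit vector $k'\ne\pm h$ close to $k$, and add $L=-\langle k',\cdot\rangle B(h,k')$. Then $(h,k',\lambda)$ is a singular triple with $b=0$. So we may assume that $h$ and $k$ are independent.

Next add a small $L$, with $Lk=0$ and range in $\lambda^\perp$, which makes $B(h,\cdot):k^\perp\to\lambda^\perp$ bijective. Take a linear form $\ell$ with $\ell(h)=0$ and $\ell(k)=1$. Adding a suitable small multiple of $\ell(u)\ell(v)\lambda$ to $B(u,v)$ leaves $B(h,\cdot)$ unchanged and makes $\langle\lambda,B(k,k)\rangle\ne0$. Finally, $a$ and $b$ are independent linear functions of $T$, so a small change of $T$ gives $ab<0$.

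It follows that the complement of $\mathcal E_n\cup\mathcal I_n$ is the boundary of $\mathcal I_n$. The set $\mathcal I_n$ is semialgebraic by the Tarski–Seidenberg theorem, so its boundary has measure zero [3, Chapter 2]. $\diamond$

**Theorem 2.4.** *Let $X=\mathbb R^n$, $n\ge2$.*

*(a) If $(B,T)\in\mathcal E_n$, there are $r,C>0$ such that, for all $x,y\in U(x^*,r)$, equation (1.5) has a solution with $\|z-\frac{x+y}2\|\le C\|x-y\|$.*

*(b) If $(B,T)\in\mathcal I_n$, there are $r,c_1>0$ such that, for every sufficiently small $t>0$, some $x$ with $\|x-x^*\|=t$ satisfies*

$$\|N(x,z)-x^*\|\ge c_1t^3\qquad\text{for all } z\in U(x^*,r).$$

*(c) $F$ is stably exact if and only if $(B,T)\in\mathcal E_n$.*

**Proof.** We first reduce (1.5) to one scalar equation. Let $(h_0,k,\lambda)$ be a singular triple with $\operatorname{rank}B(h_0,\cdot)=n-1$ and $ab\ne0$. Changing the sign of $\lambda$ if necessary, assume $a>0$. Let $\Pi$ be the orthogonal projection onto $\lambda^\perp$, and define

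$$\Psi_h(z)=\big(\Pi(F'(z)h-h),\ \langle k,z\rangle\big)\in\lambda^\perp\times\mathbb R .$$

The derivative of $\Psi_{h_0}$ at $0$ is the isomorphism $v\mapsto(B(h_0,v),\langle k,v\rangle)$. Hence $\Psi_h$ has a local inverse $\zeta(h,u,s)$, jointly $C^2$ on a set

$$W=\{\|h-h_0\|<\delta,\ \|u\|<\delta,\ |s|<\delta\},$$

and $\zeta_s(h_0,0,0)=k$. Put $g(h,u,s)=\langle\lambda,F'(\zeta(h,u,s))h\rangle$, so that

$$F'(\zeta(h,u,s))h=\Pi h+u+g(h,u,s)\lambda. \tag{2.4}$$

Since $\langle\lambda,B(h_0,\cdot)\rangle=0$, at $(h_0,0,0)$ we have $g_u=0$, $g_s=0$ and $g_{ss}=a$. Decrease $\delta$ so that, on $W$, the first two derivatives of $g$ and $\zeta$ are bounded, $\|g_u\|\le1$ and $g_{ss}\ge a/2$. Choose $r>0$ so that $\|h-h_0\|<r$ and $\|z\|<r$ imply

$$(h,\Psi_h(z))\in W,\qquad \zeta(h,\Psi_h(z))=z,\qquad \|F'(z)-I\|\le\tfrac12 .$$

Now let $x,y\to0$ with $h\to h_0$. Set

$$(u_c,s_c)=\Psi_h(c),\qquad u=\Pi(M-h),\qquad \varphi(s)=g(h,u,s)-\langle\lambda,M\rangle .$$

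By (2.4), every zero $s$ of $\varphi$ gives a solution $z=\zeta(h,u,s)$ of (1.5). We have $(u_c,s_c)\to0$, and $u-u_c=O(t^2)$ by (2.1). Using (2.1) again, together with $g_u(h_0,0,0)=0$, we obtain

$$\varphi(s_c)=-\frac{b\,t^2}{24}+o(t^2),\qquad \varphi'(s_c)=g_s(h,u_c,s_c)+O(t^2). \tag{2.5}$$

Moreover, for $|s|<\delta$,

$$\varphi(s)\ge\varphi(s_c)+\varphi'(s_c)(s-s_c)+\frac a4(s-s_c)^2 . \tag{2.6}$$

(a) By compactness, it suffices to treat the directions $h$ near a fixed unit vector $h_0$. If $B(h_0,\cdot)$ is invertible, then $(h,z)\mapsto(h,F'(z)h)$ is a local diffeomorphism at $(h_0,0)$. In this case (2.1) gives a solution with $z-c=O(t^2)$.

Otherwise, by Lemma 2.3(a), the reduction applies with $b>0$. Then $\varphi(s_c)<0$. Take $s=s_c\pm t\sqrt{b/a}$, with the sign for which $\varphi'(s_c)(s-s_c)\ge0$. By (2.5) and (2.6), $\varphi(s)>0$. So $\varphi$ has a zero within $t\sqrt{b/a}$ of $s_c$, and the corresponding solution satisfies $z-c=O(t)$.

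(b) Apply the reduction to a triple satisfying (2.3), so that $b<0$. Take $y=0$ and $x=th$. As $t\to0$, the function $h\mapsto\det F''(th/2)(h,\cdot)$ tends uniformly to $\Delta$ on the unit sphere. By Lemma 2.3(b), it has a zero $h=h_t$ with $h_t\to h_0$.

For this direction, the map $z\mapsto F'(z)h$ has a singular derivative at $c=th/2$. By (2.4), this means that $g_s(h,u_c,s_c)=0$. Thus $\varphi'(s_c)=O(t^2)$, and for small $t$, (2.5) and (2.6) yield

$$\varphi(s)\ge\varphi(s_c)-\frac{\varphi'(s_c)^2}{a}\ge\frac{|b|t^2}{25}\qquad(|s|<\delta).$$

Let $\|z\|<r$ and $(u',s')=\Psi_h(z)$. From $\|g_u\|\le1$ and (2.4) we get

$$\varphi(s')\le\|u'-u\|+|g(h,u',s')-\langle\lambda,M\rangle|\le2\|F'(z)h-M\| .$$

Since $\|F'(z)\|\le3/2$, identity (2.2) gives $\|N(x,z)\|\ge|b|t^3/75$.

(c) By (a), operators whose pair lies in the open set $\mathcal E_n$ are exact. Every other pair is a limit of pairs in $\mathcal I_n$, and by (b) the corresponding operators are not exact. $\diamond$

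The next lemma decides when the sign condition can be met.

**Lemma 2.5.** *If $n\ge4$, every pair has a singular triple with $b=0$. In particular, $\mathcal E_n$ is empty.*

**Proof.** Suppose that there is no such triple. For $\lambda\in\mathbb S^{n-1}$ define the symmetric matrix $Q_\lambda$ by

$$\langle Q_\lambda u,v\rangle=\langle\lambda,B(u,v)\rangle,$$

and write $b(\lambda,h)=\langle\lambda,T(h,h,h)\rangle$. If $h$ is a unit vector with $Q_\lambda h=0$, then $B(h,\cdot)$ is not surjective, so $h$ and $\lambda$ belong to a singular triple. Hence $b(\lambda,h)\ne0$. As $b$ is odd in $h$, it follows that $\dim\ker Q_\lambda\le1$.

*Step 1: orienting the eigenvectors of small eigenvalues.* Let $\mu_1(\lambda)\le\dots\le\mu_n(\lambda)$ be the eigenvalues of $Q_\lambda$. By compactness there is $\delta>0$ such that, for every $\lambda$:

- at most one index $j$ has $|\mu_j(\lambda)|<2\delta$;
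- the unit eigenvectors $h$ for that index have $b(\lambda,h)\neq0$.

Choose an orthonormal eigenbasis $u_1(\lambda),\dots,u_n(\lambda)$, subject only to the rule

$$b(\lambda,u_j(\lambda))>0\quad\text{whenever }|\mu_j(\lambda)|<2\delta. \tag{2.7}$$

Then $u_j$ is continuous on the open set where $|\mu_j|<2\delta$.

*Step 2: a vector bundle on the sphere.* Let $\theta(\mu)$ be $\pi/2$ for $\mu\le-\delta$, zero for $\mu\ge\delta$, and affine in between. Write $\theta_j=\theta(\mu_j(\lambda))$, and let $e_1,\dots,e_n$ be the standard basis. Define the $n$-dimensional space

$$E_\lambda=\operatorname{span}\{(\cos\theta_j\,u_j,\ \sin\theta_j\,e_j):1\le j\le n\}\subset\mathbb R^n\times\mathbb R^n .$$

This space is independent of the choices made and is continuous in $\lambda$. To see this near a point $\lambda_0$, divide the indices into three groups. Those with $\mu_j(\lambda_0)\ge2\delta$ contribute the spectral subspace of a group of eigenvalues separated from the others. Those with $\mu_j(\lambda_0)\le-2\delta$ contribute the constant vectors $(0,e_j)$. The remaining index, if there is one, contributes a continuous vector by Step 1.

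*Step 3: antipodal symmetry.* Put $j'=n+1-j$. Since $Q_{-\lambda}=-Q_\lambda$, we have $\mu_{j'}(-\lambda)=-\mu_j(\lambda)$. Since $b(-\lambda,-h)=b(\lambda,h)$, the choice $u_{j'}(-\lambda)=-u_j(\lambda)$ obeys (2.7). Also $\theta(-\mu)=\pi/2-\theta(\mu)$. Thus $E_{-\lambda}$ is spanned by the vectors $(-\sin\theta_j\,u_j,\ \cos\theta_j\,e_{j'})$.

Let $R$ be the linear involution which fixes the first factor $\mathbb R^n$ and sends $(0,e_j)$ to $(0,e_{j'})$. We have shown that

$$RE_{-\lambda}=E_\lambda^\perp. \tag{2.8}$$

*Step 4: the obstruction.* A closed hemisphere is contractible, so over it $E$ has a continuous frame, which we write as a $2n\times n$ matrix $A(\lambda)$. On the equator $\mathbb S^{n-2}$, the matrix

$$G(\lambda)=[\,A(\lambda),\ RA(-\lambda)\,]$$

is invertible by (2.8). It satisfies $G(-\lambda)J=RG(\lambda)$, where $J$ exchanges the two factors of $\mathbb R^n\times\mathbb R^n$.

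For a linear involution $S$ of $\mathbb R^{2n}$, the identification $(\lambda,v)\sim(-\lambda,Sv)$ defines a vector bundle $V_S$ over $\mathbb{RP}^{n-2}$. If $-1$ is an eigenvalue of $S$ of multiplicity $q$, then $V_S$ is the sum of a trivial bundle and $q$ tautological line bundles. Its total Stiefel–Whitney class is therefore $(1+w)^q$ in the ring

$$H^*(\mathbb{RP}^{n-2};\mathbb Z_2)=\mathbb Z_2[w]/(w^{n-1})$$

(see [13, §4]).

The map $G$ is an isomorphism from $V_J$ onto $V_R$. The multiplicities are $n$ for $J$ and $\lfloor n/2\rfloor$ for $R$. Since $1+w$ is invertible, we conclude that

$$(1+w)^{\lceil n/2\rceil}=1 .$$

For $n\ge4$ we have $\lceil n/2\rceil\le n-2$, so the leading term on the left is nonzero. This is a contradiction. $\diamond$

We now return to Banach spaces. On a ball about $x^*$, we use the gamma-type conditions of [2]:

$$\|B\|\le2\gamma,\qquad\|F'(x^*)^{-1}F'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x^*\|)^4}. \tag{2.9}$$

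**Theorem 2.6.** *Let $\beta>0$. Suppose that, for every unit vector $h$, the operator $B(h,\cdot)$ has a linear right inverse $R_h$ with $\|R_h\|\le1/\beta$. Then $F$ is stably exact.*

*If moreover (2.9) holds on $U(x^*,r^*)\subseteq D$, where $r^*=\beta/(20\gamma^2)$, then every $x\in U(x^*,r^*)$ has an exact node with*

$$\Big\|z-\frac{x+x^*}{2}\Big\|\le\frac{\gamma^2}{\beta}\,\|x-x^*\|^2. \tag{2.10}$$

**Proof.** We begin with the second assertion. Since $\beta\le\|B\|\le2\gamma$, we have $\gamma r^*\le1/10$. Hence $\|F'''\|\le K:=10\gamma^2$ on the ball.

Take $y=0$ and $0<t=\|x\|<r^*$. Then $Kt\le\beta/2$, and the integral in (2.1) gives $\|M-F'(c)h\|\le Kt^2/24$. Consider

$$\Phi(v)=v-F'(c+R_hv)h+M,\qquad\|v\|\le Kt^2/12 .$$

The point $z=c+R_hv$ satisfies $\|z-c\|\le Kt^2/(12\beta)\le t/24$, so $\|z\|\le t$. Therefore

$$\|\Phi'(v)\|=\|(B-F''(z))(h,R_h\,\cdot)\|\le Kt/\beta\le\tfrac12 .$$

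As $\|\Phi(0)\|\le Kt^2/24$, the map $\Phi$ is a contraction of its closed ball into itself. Its fixed point gives $F'(z)h=M$ and (2.10). The operator $F'(z)$ is invertible because $\|F'(z)-I\|\le2\gamma t+Kt^2/2\le1/4$.

For any $C^3$ operator, (2.9) holds on $U(x^*,r^*)$ once $\gamma$ is large enough. So the right inverses alone imply exactness. If $\|\widetilde B-B\|\le\beta/2$, then $\|\widetilde B(h,\cdot)R_h-I\|\le1/2$, so $\widetilde B(h,\cdot)$ has a right inverse of norm at most $2/\beta$. This proves stability. $\diamond$

We arrive at the main result.

**Theorem 2.7.** *There is a stably exact operator on a real Hilbert space $X\ne\{0\}$ if and only if the dimension of $X$ is $1$, $2$, $3$ or infinite.*

**Proof.** The dimensions $4\le n<\infty$ are excluded by Theorem 2.4(c) and Lemma 2.5.

*Dimension one.* Every operator is exact, by Lagrange's theorem.

*Dimension two.* Take $X=\mathbb C$ and $B(u,v)=uv$, and apply Theorem 2.6.

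*Dimension three.* On $X=\mathbb C\times\mathbb R$ define

$$F(w,\tau)=\big(w+2\tau w+i|w|^2w,\ \ \tau+\tau^2-|w|^2\big). \tag{2.11}$$

For $h=(w,\tau)$ and $v=(w',\tau')$ we find

$$B(h,v)=2\big(\tau w'+\tau'w,\ \tau\tau'-\operatorname{Re}(\bar ww')\big),\qquad\Delta(h)=8\tau(\tau^2+|w|^2).$$

So the singular triples are $h=(w,0)$, $k=\pm(iw,0)$, $\lambda=\pm(iw,0)$, with $|w|=1$. The signs do not affect $ab$. With both signs positive,

$$\tfrac16\langle\lambda,T(h+sk,h+sk,h+sk)\rangle=1+s^2 .$$

Thus $b=6$ and $a=2$. The pair lies in $\mathcal E_3$, and Theorem 2.4(c) applies.

*Infinite dimension.* Let $(f_i)_{i\in\Lambda}$ be an orthonormal basis, with $\Lambda$ totally ordered. The finite subsets $A$ of $\Lambda$ form a set of the same cardinality as $\Lambda$, so they index another orthonormal basis $(e_A)$. Define the Jordan–Wigner operators

$$S_ie_A=(-1)^{\#\{j\in A:\,j<i\}}\,e_{A\triangle\{i\}} .$$

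They are symmetric and orthogonal, and $S_iS_j=-S_jS_i$ for $i\ne j$. Hence $(S_ih)_{i\in\Lambda}$ is an orthonormal family for every unit vector $h$. By Bessel's inequality,

$$B(u,v)=\sum_{i\in\Lambda}\langle S_iu,v\rangle f_i$$

is a bounded symmetric bilinear map. The isometry defined by $R_hf_i=S_ih$ is a right inverse of $B(h,\cdot)$. Theorem 2.6 applies with $\beta=1$, whatever $T$ is. $\diamond$

**Corollary 2.8.** *Let $X=\mathbb R^n$, $n\ge4$. Then $\mathcal I_n$ is open, dense and of full measure. If the pair of $F$ lies in $\mathcal I_n$, there are $r,c_1,c_2>0$ such that, for all small $t>0$,*

$$c_1t^3\le\sup_{\|x-x^*\|=t}\ \inf_{z\in U(x^*,r)}\|N(x,z)-x^*\|\le\sup_{\|x-x^*\|=t}\Big\|N\Big(x,\frac{x+x^*}2\Big)-x^*\Big\|\le c_2t^3 .$$

**Proof.** The first assertion follows from Lemmas 2.3(c) and 2.5. The lower bound is Theorem 2.4(b), and the upper bound follows from (2.1) and (2.2). $\diamond$

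For almost all pairs, a second node removes the obstruction.

**Theorem 2.9.** *Let $X=\mathbb R^n$, and suppose that no unit vectors $h,\lambda$ satisfy*

$$\langle\lambda,B(h,\cdot)\rangle=0\quad\text{and}\quad\langle\lambda,T(h,h,\cdot)\rangle=0. \tag{2.12}$$

*Then, for every $\varepsilon>0$ and all $x,y$ sufficiently close to $x^*$, there are points $z_\pm$ with*

$$F(x)-F(y)=\frac{F'(z_+)+F'(z_-)}{2}\,(x-y),\qquad\Big\|z_\pm-\frac{x+y}2\mp\frac{x-y}{\sqrt{12}}\Big\|\le\varepsilon\|x-y\| .$$

*The hypothesis holds on an open subset of $\mathcal P$ of full measure.*

**Proof.** We perturb the two Gauss nodes. For $p,q\in\mathbb R^n$ of norm at most one, set

$$z_\pm=c+t^2p\pm t\Big(\frac h{\sqrt{12}}+q\Big),\qquad H(p,q)=\frac1{t^2}\Big(\frac{F'(z_+)+F'(z_-)}2\,h-M\Big).$$

Expand about $c$ and use (2.1). The terms $T(h,h,h)/24$ cancel, and as $x,y\to0$ we obtain, uniformly in $p$ and $q$,

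$$H(p,q)=L_h(p,q)+\tfrac12T(h,q,q)+o(1),\qquad L_h(p,q)=B(h,p)+\frac{T(h,h,q)}{\sqrt{12}} .$$

By hypothesis every $L_h$ is surjective. By compactness, these maps have right inverses $P_h$ with norms bounded by a constant $K$.

Fix $\eta>0$ with $2K\eta\le\min\{1,\varepsilon\}$ and $\|T\|K^2\eta\le1$. For $x,y$ close enough to $0$, the continuous map $v\mapsto v-H(P_hv)$ sends the ball $\|v\|\le\eta$ into itself. Brouwer's theorem gives a zero of $H$ with $\|(p,q)\|\le K\eta$. This proves the first assertion.

For fixed $(h,\lambda)$, (2.12) consists of $2n$ independent linear conditions on $(B,T)$. The point $(h,\lambda)$ ranges over a compact manifold of dimension $2n-2$. So the exceptional pairs form a closed set, which is the smooth image of a manifold of dimension $\dim\mathcal P-2$. It has measure zero. $\diamond$

**Remark 2.10.** An exact node depends on $x^*$, so the positive results are existence statements and not algorithms. Corollary 2.8 applies to every rule for choosing a nearby node in (1.4), even one that uses $x^*$. It concerns one step from the worst starting point, and does not bound the R-order along an individual orbit.

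**Remark 2.11.** Stability is essential in Theorem 2.7. Quadratic operators, and operators that act coordinate by coordinate, are exact in every $\mathbb R^n$. For infinite-dimensional Banach spaces not isomorphic to a Hilbert space, we have only the sufficient condition of Theorem 2.6.

**Example 2.12.** For the operator (2.11), take $x=(t,0)$ with small $t>0$, and write $z=(z_1+iz_2,z_3)$. Equation (1.5) with $y=0$ becomes

$$1+2z_3-2z_1z_2=1,\qquad3z_1^2+z_2^2=t^2,\qquad-2z_1=-t .$$

The exact nodes are $z=\big((1\pm i)t/2,\ \pm t^2/4\big)$. Their distance from the segment is asymptotic to half its length. So the linear bound in Theorem 2.4(a) cannot be replaced by $o(\|x-y\|)$.

**Example 2.13.** Let $X=\mathbb R^2$ and $F(x)=(x_1+x_1^2,\ x_2+x_2^2)+O(\|x\|^3)$. Up to signs, the singular triples are $(e_1,e_2,e_2)$ and $(e_2,e_1,e_1)$. By Theorem 2.4, $F$ is stably exact if and only if

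$$\partial_1^3F_2\cdot\partial_1\partial_2^2F_2>0\quad\text{and}\quad\partial_2^3F_1\cdot\partial_1^2\partial_2F_1>0\qquad\text{at }0 .$$

The first inequality fails for $F(x)=(x_1+x_1^2,\ x_2+x_2^2+x_1^3-x_1x_2^2)$. An exact node for $x=(t,0)$, $t\ne0$, would have to satisfy $z_1=t/2$ and $z_2^2=-t^2/4$. So there is none in the whole plane.
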